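# Representing Distributions without Overlap by Gaussian RKHS Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel mean of a distribution $P$ is often estimated by weighting $n$ samples from another distribution $Q$. Analyses of such estimators assume that the error in the reproducing kernel Hilbert space (RKHS) is $O(n^{-b})$ and that the squared weights sum to $O(n^{-2c})$. We ask for which $P$ such weights exist, when the kernel is Gaussian and $Q$ is a regular distribution with compact support. For $c<1/2$, overlap between $P$ and $Q$ turns out to be irrelevant. The answer is given by one function $\Phi$, homogeneous of degree $2+4b/(1-2c)$: the weights exist if $e^{\tau\Phi}$ is $P$-integrable for some $\tau>1$, and only if it is $P$-integrable for all $\tau<1$. The same function, extended to $\mathbb C^d$, is the critical growth for the functions whose expectations are recovered by all such weights. We compute $\Phi$ for boxes and, on $\mathbb R^d$, for balls. We also obtain the minimax exponent for extrapolating a Gaussian RKHS regression function to an arbitrary target distribution. The proofs identify the powers of the Gaussian RKHS as spaces of entire functions, with sharp order and type in every direction.

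## 1 Introduction

RKHS embeddings represent a distribution $P$ by its kernel mean $m_P=\int k(\cdot,x)\,dP(x)$, an element of the RKHS $\mathcal H$ of a kernel $k$ (Smola et al., 2007). In conditional and Bayesian inference, the available samples $X_1,\dots,X_n$ usually come from a different distribution $Q$. The estimate is then a weighted sum

$$\hat m_P=\sum_{i=1}^n w_i\,k(\cdot,X_i),$$

whose weights may have either sign (Song et al., 2013). To study what such an estimate says about $P$, Kanagawa and Fukumizu (2014) described it by two exponents:

$$\mathbb E\|\hat m_P-m_P\|_{\mathcal H}=O(n^{-b}),\qquad \mathbb E\Big[\sum_{i=1}^n w_i^2\Big]=O(n^{-2c}). \tag{1}$$

In this paper, we treat Eq. (1) as a property of the target: *given $Q$, $b$ and $c$, which distributions $P$ can be represented in this way?* We also ask which expectations Eq. (1) is enough to recover. For the Gaussian kernel, the two questions have the same threshold.

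Earlier work gives sufficient conditions and abstract criteria. Bach (2017) constructs weights with $c=1/2$ when $P$ has a square-integrable density with respect to $Q$. For bounded $dP/dQ$, Kanagawa et al. (2016, Theorem 1) derive from Eq. (1) a rate for integrands in a power of the RKHS, in the sense of Steinwart and Scovel (2012). For the Gaussian kernel, however, membership in these powers has been hard to decide, as Wenzel et al. (2026) point out. Without overlap, Mou et al. (2023), building on Donoho (1994), express the minimax risk for a linear functional through the eigenfunctions of the kernel. Evaluating such an expression in our setting requires the behaviour of these eigenfunctions far from the support of $Q$. It is also known that the Gaussian kernel extrapolates from local data to bounded sets (Karvonen and Oates, 2026), and that entire functions can be extrapolated from noisy samples (Batenkov et al., 2019). To our knowledge, neither the representable distributions nor the powers of the Gaussian RKHS on a compact set have been determined.

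**Contributions.** First, we show that for $c<1/2$ the existence of weights satisfying Eq. (1) is a tail condition on $P$, and we find its sharp exponent and constant. For example, let $Q$ be uniform on $[-1,1]$, let $k(x,y)=e^{-(x-y)^2}$, and let $(b,c)=(1/8,1/4)$, the values that Kanagawa and Fukumizu give for conditional embeddings. Then the density proportional to $e^{-t|x|^3}$ can be represented if and only if $t\ge4/3$.

Second, we identify the powers of the Gaussian RKHS through growth on $\mathbb C^d$. The critical growth interpolates between the Euclidean norm and a directional version of the logarithmic capacity of the support of $Q$.

Third, we prove direct and converse theorems for the recovery of expectations at every rate $n^{-\beta}$ with $0\le\beta<b$. They need no assumption on $dP/dQ$.

Section 2 gives the setting and defines the critical function. Section 3 states the first two results and their consequences, and Section 4 treats recovery. Section 5 contains the proofs.

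## 2 Preliminaries

### 2.1 Weighted Estimators

**Notation.** Let $k_\gamma(x,y)=\exp(-\|x-y\|^2/\gamma^2)$ on $\mathbb R^d$, let $\mathcal H$ be its RKHS, and put $\sigma=\gamma/\sqrt2$. The samples $X_i$ are i.i.d. from a distribution $Q$ with compact support $K$. We write $Pf=\int f\,dP$, $\|f\|_K=\sup_K|f|$, and $\|\cdot\|_Q$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(Q)$. The complex polynomials of degree at most $m$ form the space $\mathcal P_m$. For an entire function $F$, its homogeneous part of degree $m$ is $F_m$.

**Exponents.** Throughout, $b>0$ and $c<1/2$. Negative $c$ is allowed. A *$(b,c)$-estimator of $m_P$* is a sequence of random weight vectors in $\mathbb R^n$ satisfying Eq. (1). The weights may depend on the samples, on $P$ and on further randomness. Put

$$a=\frac12-c,\qquad \theta=\frac{a}{a+b},\qquad \rho=\frac2\theta=2+\frac{4b}{1-2c}.$$

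**Regularity.** The following Bernstein–Markov condition is assumed in all results.

**Assumption 1.** *For every $\varepsilon>0$ there are a neighbourhood $U\subset\mathbb C^d$ of $K$ and a constant $C$ such that $\sup_U|p|\le Ce^{\varepsilon m}\|p\|_Q$ for all $m$ and all $p\in\mathcal P_m$.*

This holds if $K$ is a finite union of closures of bounded Lipschitz domains and $Q$ has a density bounded below on $K$. Indeed, such a $K$ is a union of congruent copies of one parallelepiped. On each copy, expand $p$ in products of Legendre polynomials, and use that the $j$-th Legendre polynomial is bounded by $e^{\varepsilon j}$ inside the Bernstein ellipse of parameter $e^\varepsilon$.

**Powers of the RKHS.** The inclusion $\mathcal H\to L_2(Q)$ is compact with dense range, and it is injective (Section 5.1). Hence there are numbers $1\ge\mu_1\ge\mu_2\ge\dots>0$ and an orthonormal basis $(e_i)$ of $L_2(Q)$ such that $(\sqrt{\mu_i}\,e_i)$ is an orthonormal basis of $\mathcal H$. We identify each $e_i$ with its entire extension. The $s$-th power of $\mathcal H$ is

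$$\mathcal H^s=\Big\{f\in L_2(Q):\sum_i\mu_i^{-s}|\langle f,e_i\rangle|^2<\infty\Big\}.$$

### 2.2 The Critical Function

Call $N:\mathbb C^d\to[0,\infty)$ a *gauge* if it is continuous, positive away from $0$, and satisfies $N(tz)=|t|N(z)$ for $t\in\mathbb C$. For a homogeneous polynomial $q$, write $\|q\|_N=\sup_{N\le1}|q|$. The support and the kernel each define a gauge:

$$N_0(z)=\sup\big\{|p_m(z)|^{1/m}: m\ge1,\ p\in\mathcal P_m,\ \|p\|_K\le1\big\},\qquad N_1(z)=\|z\|/\sigma .$$

The function $\log N_0$ is the Robin function of $K$. For $d=1$ we have $N_0(z)=|z|/\operatorname{cap}(K)$, where cap is logarithmic capacity. The capacity of an interval is a quarter of its length.

For $0\le s\le1$, put $[q]_s=\|q\|_{N_0}^{1-s}\|q\|_{N_1}^s$ and

$$N_s(z)=\sup\big\{|q(z)|^{1/m}: q\text{ homogeneous of degree }m\ge1,\ [q]_s\le1\big\}. \tag{2}$$

Lemma 1 shows that these are gauges, and that Eq. (2) returns $N_0$ and $N_1$ at the endpoints. For $0<s<1$, the *critical function* is

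$$\Phi_s(z)=\frac s2\,N_s(z)^{2/s}.$$

In particular, $\Phi_\theta=N_\theta^\rho/\rho$ is comparable to $\|z\|^\rho$.

## 3 Main Theorems

**Theorem 1.** *Let $P$ be any probability distribution on $\mathbb R^d$.*

*(i) If $\int e^{\tau\Phi_\theta}dP<\infty$ for some $\tau>1$, then $m_P$ has a $(b,c)$-estimator. With $G=(k_\gamma(X_i,X_j))_{i,j}$, one is given by*

$$w=\big(G+n^{2(c-b)}I_n\big)^{-1}\big(m_P(X_1),\dots,m_P(X_n)\big)^{T}. \tag{3}$$

*(ii) If $m_P$ has a $(b,c)$-estimator, then $\int e^{\tau\Phi_\theta}dP<\infty$ for every $\tau<1$.*

Thus a compactly supported $P$ has a $(b,c)$-estimator for all $b>0$ and $c<1/2$, however far it lies from $K$. A nondegenerate Gaussian $P$ has none for any $b$ and $c$, however closely it is concentrated on $K$. The endpoint $c=1/2$ is different: there Eq. (1) implies $|Pg|\le C\|g\|_Q$ on $\mathcal H$, and hence $P\ll Q$.

Theorem 1 rests on the following description of the eigenfunction expansion.

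**Theorem 2.** *Let $0<s<1$.*

*(i) For every $\tau>1$ there is a constant $C$ such that*

$$\sum_i\mu_i^{s/2}|e_i(z)|\le Ce^{\tau\Phi_s(z)},\qquad z\in\mathbb C^d .$$

*(ii) For every $0<\tau<1$ there is a constant $C$ such that all entire functions $f$ satisfy*

$$\sum_i\mu_i^{-s/2}|\langle f,e_i\rangle|\le C\sup_{\mathbb C^d}|f|e^{-\tau\Phi_s}.$$

Consequently, $\mathcal H^s$ contains every entire function that is $O(e^{\tau\Phi_s})$ for some $\tau<1$. Conversely, each element of $\mathcal H^s$ extends to an entire function that is $O(e^{\tau\Phi_s})$ for all $\tau>1$.

Several ideas from complex analysis lie behind this result. Winiarski (1970, 1973) expressed the order and type of an entire function through polynomial approximation on a compact set. Zakharyuta (1974) described Hilbert scales of analytic functions by extremal plurisubharmonic functions. Capacity enters the eigenvalue asymptotics for the Fock space of one variable in Filonov and Pushnitski (2006). The family in Eq. (2) is modelled on complex interpolation and the associated geodesics (Semmes, 1988), which Finski (2025) relates to small eigenvalues of Toeplitz operators.

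### 3.1 Boxes, Balls and Intervals - Explicit Thresholds

**Proposition 1.** *Let $0<s<1$.*

*(i) If $K=K_1\times\dots\times K_d$ and $\ell_j=\operatorname{cap}(K_j)^{1-s}\sigma^s$, then*

$$\Phi_s(z)=\frac s2\sum_{j=1}^d|z_j/\ell_j|^{2/s},\qquad z\in\mathbb C^d.$$

*(ii) If $K$ is a ball of radius $R$ and $\ell=(R/2)^{1-s}\sigma^s$, then $\Phi_s(x)=\frac s2(\|x\|/\ell)^{2/s}$ for $x\in\mathbb R^d$.*

Theorem 1 leaves the boundary $\tau=1$ undecided. For an interval, we can settle it as well.

**Proposition 2.** *Let $K=[-R,R]$, and let $Q$ have a density bounded above and below on $K$. Put $\ell=(R/2)^{1-\theta}\sigma^\theta$ and $\psi(x)=(|x|+\sqrt{x^2-R^2})/2$. Then $m_P$ has a $(b,c)$-estimator if and only if*

$$\sup_{m\ge0}\ \frac{1}{\ell^m\,m!^{1/\rho}}\int_{|x|>R}\psi(x)^m e^{-x^2/\gamma^2}\,dP(x)<\infty. \tag{4}$$

In the example of Section 1, Proposition 1 gives $\Phi_\theta(x)=\frac43|x|^3$, so Theorem 1 decides all $t\ne4/3$. For $t=4/3$, Eq. (4) holds because $\psi(x)\le|x|$ and $|x|^me^{-\Phi_\theta(x)}\le\ell^m m!^{1/3}$.

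### 3.2 Covariate Shift - Estimation of a Target Mean

Suppose that we observe $Y_i=g(X_i)+\xi_i$ with independent standard normal noise, and wish to estimate $Pg$ for a known target $P$. The minimax risk is

$$\mathcal R_n=\inf_T\sup_{\|g\|_{\mathcal H}\le1}\mathbb E|T-Pg|,$$

where $T$ ranges over all estimators. Define the tail order of $P$ by $r_P=\sup\{r\ge0:\int e^{\|x\|^r}dP<\infty\}\in[0,\infty]$.

**Corollary 1.** *For $0<b<1/2$, we have $\mathcal R_n=O(n^{-b})$ if and only if $m_P$ has a $(b,b)$-estimator. Moreover,*

$$\liminf_{n\to\infty}\frac{\log(1/\mathcal R_n)}{\log n}=\max\Big\{\frac12-\frac1{r_P},\,0\Big\}.$$

The exponent does not depend on the dimension, the bandwidth or the overlap of $P$ and $Q$.

## 4 Recovery of Expectations

For a $P$-integrable Borel function $f:\mathbb R^d\to\mathbb R$, write

$$\mathcal E_nf=\sum_{i=1}^n w_if(X_i)-Pf .$$

**Theorem 3.** *Assume that $m_P$ has a $(b,c)$-estimator. Let $0\le\beta<b$ and $s=(a+\beta)/(a+b)$.*

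*(i) Suppose that $f$ has an entire extension with $|f|\le Me^{\tau\Phi_s}$ on $\mathbb C^d$, where $0<\tau<1$. Then every $(b,c)$-estimator satisfies $\mathbb E|\mathcal E_nf|=o(n^{-\beta})$. Moreover, $\mathbb E|\mathcal E_nf|\le CMn^{-\beta}$ for $n\ge n_0$, where $C$ and $n_0$ do not depend on $f$ or $M$.*

*(ii) Suppose that $\mathcal E_nf=O_p(n^{-\beta})$ for every $(b,c)$-estimator. Then $f$ agrees $Q$-almost everywhere with an entire function that is $O(e^{\tau\Phi_s})$ for every $\tau>1$.*

For $\beta=0$ we have $s=\theta$. So the critical decay for representable distributions is $e^{-\Phi_\theta}$, and the critical growth for recoverable functions is $e^{\Phi_\theta}$.

The relation $\beta=sb-(1-s)a$ is that of Kanagawa et al. (2016). Part (i) makes their smoothness condition explicit for the Gaussian kernel and removes the bound on $dP/dQ$. Part (ii) is a converse for each individual $f$. It concerns what Eq. (1) alone guarantees, and a particular estimator may recover more.

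For $c<1/2$, part (ii) conflicts with Theorem 1 of Kanagawa and Fukumizu (2014), which covers smooth functions of compact support. The gap is in their bound for their Eq. (16). There the error is written as an inner product with $\hat m_P-m_P$ in the RKHS of a smaller bandwidth, although this element is built from $k_\gamma$. We do not use that theorem. Their conclusion about moments nevertheless holds in our setting, and their density estimator is consistent if its bandwidth decreases slowly.

**Corollary 2.** *Every $(b,c)$-estimator of $m_P$ has the following properties.*

*(i) If $f$ is a polynomial, then $\mathbb E|\mathcal E_nf|=O(n^{-b+\xi})$ for every $\xi>0$.*

*(ii) Let $P$ have a Lipschitz density $f_P$. Put $J_h(x)=\pi^{-d/2}h^{-d}e^{-\|x\|^2/h^2}$ and $h_n=(\log n)^{-\kappa}$ with $0<\kappa<1/2-1/\rho$. Then for every $x_0\in\mathbb R^d$, inside or outside $K$,*

$$\mathbb E\Big|\sum_{i=1}^n w_iJ_{h_n}(X_i-x_0)-f_P(x_0)\Big|=O(h_n).$$

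## 5 Proofs

All statements are invariant under a common dilation, so we take $\sigma=1$. Constants $C$ may change between occurrences and may depend on fixed parameters such as $s,\varepsilon,\delta$. They do not depend on degrees, eigenvalue indices or $n$.

### 5.1 Basic Estimates

Put $\phi(z)=\exp(-\frac12\sum_jz_j^2)$. Let $\mathcal F$ be the Fock space of entire functions $F=\sum_\alpha c_\alpha z^\alpha$ with $\|F\|_{\mathcal F}^2=\sum_\alpha\alpha!\,|c_\alpha|^2<\infty$. The map $F\mapsto\phi F$ is an isometry of $\mathcal F$ onto the complexification of $\mathcal H$ (Steinwart et al., 2006).

For $q$ homogeneous of degree $m$,

$$\|q\|_{N_1}\le m!^{-1/2}\|q\|_{\mathcal F}\le(m+1)^{d/2}\|q\|_{N_1}. \tag{5}$$

The first inequality is Cauchy–Schwarz. The second holds because $\|q\|_{\mathcal F}^2/m!$ is $\binom{m+d-1}{m}$ times the mean of $|q|^2$ over the unit sphere of $\mathbb C^d$.

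There is a constant $A\ge1$, depending only on $Q$, such that for all $F\in\mathcal F$ and $p\in\mathcal P_j$,

$$\Big\|F-\sum_{m<j}F_m\Big\|_K\le A^{j+1}j!^{-1/2}\|F\|_{\mathcal F}, \tag{6}$$

$$\|p\|_{\mathcal F}\le A^{j+1}j!^{1/2}\|p\|_Q. \tag{7}$$

Eq. (6) follows by summing Eq. (5) over $m\ge j$. For Eq. (7), Assumption 1 and Cauchy's estimates on a polydisc in $U$ bound all coefficients of $p$ by $C^{j+1}\|p\|_Q$.

If an entire function vanishes $Q$-almost everywhere, its Taylor polynomial of degree $m$ has $L_2(Q)$ norm $O(e^{-2m})$. By Assumption 1 the function vanishes on an open subset of $\mathbb C^d$, and hence everywhere. This proves the injectivity used in Section 2.1.

By Eq. (6) and the min-max principle, $\mu_i^{1/2}\le A^{j+1}j!^{-1/2}$ whenever $i>j^d$. Hence $\mu_i\le C\exp(-i^{1/d})$, and

$$\sum_i\mu_i^t\le Ct^{-d},\qquad0<t\le1. \tag{8}$$

We also use, for $u\ge0$,

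$$\sup_m u^mm!^{-s/2}\le\exp\big(\tfrac s2u^{2/s}\big)\le\sum_m u^mm!^{-s/2}, \tag{9}$$

which holds because the middle term is the $\ell^{2/s}$ norm of the sequence.

Let $\Psi_K(z)=\sup\{|p(z)|^{1/m}:m\ge1,\ p\in\mathcal P_m,\ \|p\|_K\le1\}$ be Siciak's extremal function. The first assertion of the next lemma is classical.

**Lemma 1.** *The function $\Psi_K$ is continuous, $N_0$ is a gauge, and $\Psi_K(z)/N_0(z)\to1$ as $\|z\|\to\infty$. Eq. (2) defines gauges and returns $N_0$ and $N_1$ at the endpoints. There is a constant $\Lambda$ such that, for $r,s\in[0,1]$ and $q$ homogeneous of degree $m$,*

$$[q]_r\le e^{\Lambda|r-s|m}[q]_s,\qquad N_r\le e^{\Lambda|r-s|}N_s,\qquad\|q\|_{N_s}\le[q]_s. \tag{10}$$

*Proof.* For $p\in\mathcal P_m$, put $\tilde p(t,z)=\sum_jt^{m-j}p_j(z)$. Let $\Psi=\sup|\tilde p|^{1/m}$, where the supremum is over $m\ge1$ and $p\in\mathcal P_m$ with $\|p\|_K\le1$. Then $\Psi$ is absolutely homogeneous on $\mathbb C^{d+1}$, with $\Psi(1,\cdot)=\Psi_K$ and $\Psi(0,\cdot)=N_0$. On the unit sphere it is bounded above, by the coefficient bound used for Eq. (7). It is bounded below there, as constants and coordinate functions show.

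Applying Assumption 1 to the powers of $p$ gives $\Psi_K\le e^\varepsilon$ on $U$. If a linear map $T$ of $\mathbb C^{d+1}$ is close to the identity, then for each $x\in K$ we have $T(1,x)=t(1,y)$ with $|t|\le e^\varepsilon$ and $y\in U$. So $|\tilde p\circ T|\le e^{2\varepsilon m}$ on $\{1\}\times K$, and therefore $\Psi\circ T\le e^{2\varepsilon}\Psi$. Nearby nonzero points are mapped to each other by such maps, so $\Psi$ is continuous. It follows that $N_0$ is a gauge and that

$$\frac{\Psi_K(z)}{N_0(z)}=\frac{\Psi(1/\|z\|,\,z/\|z\|)}{\Psi(0,\,z/\|z\|)}\to1 .$$

At $s=0,1$, the right side of Eq. (2) is clearly at most $N_0$, respectively $N_1$. Equality follows by taking for $q$ the polynomials $p_m$ that define $N_0$, respectively linear forms. Choose $\Lambda$ with $e^{-\Lambda}\le N_1/N_0\le e^\Lambda$. Then Eq. (10) follows from the definitions.

Finally, a linear map $T$ of $\mathbb C^d$ close to the identity satisfies $N_j\circ T\le e^\varepsilon N_j$ for $j=0,1$. Hence $[q\circ T]_s\le e^{\varepsilon m}[q]_s$ and $N_s\circ T\le e^\varepsilon N_s$. So $N_s$ is continuous. □

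### 5.2 Proof of Theorem 2

We compare $\mathcal H^\delta$ with the gauge $N_0$ for small $\delta$, interpolate between $\mathcal H^\delta$ and $\mathcal H$ one degree at a time, and let $\delta\to0$. Two published results are used.

**(F1)** If $K\subset\mathbb R^d$ is compact, $\Psi_K$ is continuous, $R>1$ and $f$ is holomorphic on $\{\Psi_K<R\}$, then $\limsup_j\inf_{p\in\mathcal P_j}\|f-p\|_K^{1/j}\le1/R$ (Siciak, 1962, 1981).

**(F2)** A holomorphic function on the intersection of a pseudoconvex open set with a complex hyperplane extends holomorphically to the whole open set (Hörmander, 1990, Section 7.4).

Fix $s\in(0,1)$. The next lemma reverses the last inequality of Eq. (10), up to taking sums.

**Lemma 2.** *Let $\varepsilon>0$. Every homogeneous polynomial $q$ of degree $m$ is a sum $\sum_{l\in\mathbb Z}q^{(l)}$ of homogeneous polynomials of degree $m$ with $\sum_l[q^{(l)}]_s\le Ce^{\varepsilon m}\|q\|_{N_s}$.*

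*Proof.* On $\{1<|t|<e\}\times\mathbb C^d$, the function $N_{\log|t|}(z)$ is continuous by Lemma 1. Its logarithm is the supremum of the functions $(\log|q(z)|-\log[q]_{\log|t|})/\deg q$. These are plurisubharmonic, since $\log[q]_r$ is affine in $r$. So the logarithm is plurisubharmonic, and

$$D=\{(t,z):1<|t|<e,\ N_{\log|t|}(z)<1\}$$

is pseudoconvex. Take $0<\delta<\min(s,1-s)$, and consider the compact subset

$$L=\{(t,z):\delta^2\le\log|t|\le1-\delta^2,\ N_{\log|t|}(z)\le e^{-\delta}\}.$$

By (F2) and the open mapping theorem for Fréchet spaces, there is a holomorphic $W$ on $D$ with $W(e^s,\cdot)=q$ and $\sup_L|W|\le C\|q\|_{N_s}$. The constant does not depend on $q$ or $m$. Replace $W$ by its homogeneous part of degree $m$ in $z$. This is an average over rotations of $z$, so both properties persist.

Expand $W(t,z)=\sum_l(e^{-s}t)^lq^{(l)}(z)$ in a Laurent series. Then $q=\sum_lq^{(l)}$, and Cauchy's estimate on $|t|=e^r$ gives

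$$\|q^{(l)}\|_{N_r}\le Ce^{\delta m}e^{-l(r-s)}\|q\|_{N_s},\qquad\delta^2\le r\le1-\delta^2 .$$

Take $(r_0,r_1)=(\delta,1-\delta^2)$ for $l\ge0$, and $(r_0,r_1)=(\delta^2,1-\delta)$ for $l<0$. The number $(1-s)r_0+sr_1-s$ is positive in the first case and negative in the second. By Eq. (10), there is therefore $\eta=\eta(s,\delta)>0$ with

$$[q^{(l)}]_s\le e^{\Lambda\delta m}\|q^{(l)}\|_{N_{r_0}}^{1-s}\|q^{(l)}\|_{N_{r_1}}^{s}\le Ce^{(1+\Lambda)\delta m}e^{-\eta|l|}\|q\|_{N_s}.$$

Sum over $l$ and take $\delta$ small. □

Write $e_i=\phi u_i$ with $u_i\in\mathcal F$. For $F\in\mathcal F$, put

$$|F|_r^2=\sum_i\mu_i^{-r}|\langle\phi F,e_i\rangle|^2,\qquad S_s(F)=\sum_i\mu_i^{-s/2}|\langle\phi F,e_i\rangle| .$$

Then $|F|_0\le\|F\|_Q$ and $|F|_1=\|F\|_{\mathcal F}$. By Hölder's inequality, $|F|_r$ is log-convex in $r$.

**Lemma 3.** *For every $\varepsilon>0$, every $m\ge0$ and every homogeneous $q$ of degree $m$,*

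$$\sum_i\mu_i^{s/2}\|(u_i)_m\|_{N_s}\le Ce^{\varepsilon m}m!^{-s/2}, \tag{11}$$

$$S_s(q)\le Ce^{\varepsilon m}m!^{s/2}\|q\|_{N_s}. \tag{12}$$

*Proof.* Let $0<\delta\le s/2$. By Lemma 1, for all large $R$ we have $\Psi_K\le e^\delta R$ on $\{N_0\le R\}$, and $N_0\le e^\delta R$ on $\{\Psi_K<R\}$. Let $\Pi_j$ be the orthogonal projection of $L_2(Q)$ onto $\mathcal P_j\ominus\mathcal P_{j-1}$, where $\mathcal P_{-1}=\{0\}$. The first two steps are quantitative forms of Winiarski's theorem.

*Step 1.* We have $\|u_i\|_Q\le C$ and $\|u_i\|_{\mathcal F}=\mu_i^{-1/2}$. By Eq. (6),

$$\|\Pi_ju_i\|_Q\le\min\{C,\,A^{j+1}(\mu_ij!)^{-1/2}\}\le CA^{\delta j}(\mu_ij!)^{-\delta/2}.$$

For $p\in\mathcal P_j$, the bound $|p|\le\|p\|_K\Psi_K^j$ and Assumption 1 give $|p|\le Ce^{2\delta j}R^j\|p\|_Q$ on $\{N_0\le R\}$. So $\sum_j\Pi_ju_i$ converges locally uniformly on $\mathbb C^d$. Its sum equals $u_i$ almost everywhere for $Q$, and hence everywhere.

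Now fix $R$ and take homogeneous parts. Since $j!\ge m!\,(j-m)!$,

$$\|(u_i)_m\|_{N_0}\le C\sum_{j\ge m}(e^2A)^{\delta j}R^{j-m}(\mu_ij!)^{-\delta/2}\le C(e^2A)^{\delta m}(\mu_im!)^{-\delta/2}. \tag{13}$$

*Step 2.* Apply (F1) and the uniform boundedness principle to the bounded holomorphic functions on $\{\Psi_K<R\}$. For $0\le j\le m$, this gives

$$\|\Pi_jq\|_Q\le\inf_{p\in\mathcal P_{j-1}}\|q-p\|_K\le C(e^\delta/R)^j\sup_{\Psi_K<R}|q|\le Ce^{2\delta m}R^{m-j}\|q\|_{N_0}.$$

By Eq. (7) and log-convexity, $|\Pi_jq|_\delta\le(A^{j+1}j!^{1/2})^\delta\|\Pi_jq\|_Q$. Summing over $j\le m$ and using $j!\le m!/(m-j)!$, we obtain

$$|q|_\delta\le C(e^2A)^{\delta m}m!^{\delta/2}\|q\|_{N_0}. \tag{14}$$

*Step 3.* For $r\in[\delta,1]$, write $r=(1-\eta)\delta+\eta$. Then $|r-\eta|\le\delta$. Eq. (5) gives

$$\|(u_i)_m\|_{N_1}\le(\mu_im!)^{-1/2},\qquad |q|_1\le(m+1)^{d/2}m!^{1/2}\|q\|_{N_1}.$$

Take geometric means of Eqs. (13) and (14) with these bounds, with weights $1-\eta$ and $\eta$. Then use Eq. (10) to pass between $[\cdot]_\eta$ and $[\cdot]_r$. With $B=Ae^{2+\Lambda}$, which does not depend on $\delta$, we get

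$$[(u_i)_m]_r\le CB^{\delta m}(\mu_im!)^{-r/2},\qquad|q|_r\le C(m+1)^{d/2}B^{\delta m}m!^{r/2}[q]_r, \tag{15}$$

uniformly in $r\in[\delta,1]$.

*Step 4.* Put $t=s(1-s)/(2m+2)$. Then $s\pm t\in[\delta,1]$ and $m!^{t/2}\le m+1$. In degree $m$, the quantities $[\cdot]_{s\pm t}$ are within a factor $e^\Lambda$ of $[\cdot]_s$. Eq. (15) with $r=s-t$ gives

$$\sum_i\mu_i^{s/2}[(u_i)_m]_s\le C(m+1)B^{\delta m}m!^{-s/2}\sum_i\mu_i^{t/2}.$$

By Eq. (8), the last sum is $O((m+1)^d)$. Taking $\delta$ small proves Eq. (11).

Similarly, Cauchy–Schwarz and Eq. (15) with $r=s+t$ give, for small $\delta$,

$$S_s(q)\le\Big(\sum_i\mu_i^t\Big)^{1/2}|q|_{s+t}\le Ce^{\varepsilon m/2}m!^{s/2}[q]_s.$$

Thus $S_s$ is a norm on the finite-dimensional space of homogeneous polynomials of degree $m$. Applying the last bound to each term of the decomposition in Lemma 2 proves Eq. (12). □

*Proof of Theorem 2.* We have $|\log|\phi(z)||\le\|z\|^2/2=o(\Phi_s(z))$. So factors $\phi^{\pm1}$ can be absorbed into an arbitrarily small change of $\tau$.

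For (i), Eqs. (11) and (9) give

$$\sum_i\mu_i^{s/2}|u_i(z)|\le C\sum_m\big(e^\varepsilon N_s(z)\big)^mm!^{-s/2}\le C\exp\big(e^{4\varepsilon/s}\Phi_s(z)\big),$$

and $\varepsilon$ is arbitrary.

For (ii), let $|f|\le Me^{\tau\Phi_s}$ and $F=f/\phi$. Then $|F|\le CMe^{\tau'\Phi_s}$ for a fixed $\tau'\in(\tau,1)$. Cauchy's estimate on $\{N_s\le(m/\tau')^{s/2}\}$ and Stirling's formula give, for some $\varepsilon>0$,

$$\|F_m\|_{N_s}\le CM(e\tau'/m)^{sm/2}\le CMe^{-2\varepsilon m}m!^{-s/2}.$$

By Eqs. (12) and (9),

$$\sum_mS_s(F_m)\le CM,\qquad\sum_m|F_m|\le CM\exp\big(e^{-2\varepsilon/s}\Phi_s\big). \tag{16}$$

Since $f=\sum_m\phi F_m$ uniformly on $K$, the first bound proves (ii). □

### 5.3 Proof of Theorem 1

Put $t_n=n^{-(a+b)}$. For a sample $\mathbf X=(X_1,\dots,X_n)$, write $\|g\|_{\mathbf X}^2=n^{-1}\sum_ig(X_i)^2$.

**Lemma 4.** *Outside an event whose probability decays faster than every power of $n$, all $g\in\mathcal H$ satisfy*

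$$\|g\|_Q\le2\|g\|_{\mathbf X}+3t_n\|g\|_{\mathcal H},\qquad\|g\|_{\mathbf X}\le2\|g\|_Q+3t_n\|g\|_{\mathcal H}. \tag{17}$$

*Proof.* Let $j$ be the least integer with $A^{j+1}j!^{-1/2}\le t_n$. Then $j=o(\log n)$. Let $V$ consist of the real polynomials of degree less than $j$, multiplied by $\phi$. Its dimension $D_n$ is $n^{o(1)}$. By Assumption 1, $\|v\|_K\le B_n\|v\|_Q$ on $V$ with $B_n=n^{o(1)}$.

Consider the empirical Gram matrix of an $L_2(Q)$-orthonormal basis of $V$. By Hoeffding's inequality, all its entries are within $1/(2D_n)$ of those of the identity, except with probability at most $2D_n^2\exp(-n/(8D_n^2B_n^4))$. When this holds, $\|\cdot\|_{\mathbf X}$ and $\|\cdot\|_Q$ agree on $V$ within a factor 2. By Eq. (6), each $g\in\mathcal H$ is within $t_n\|g\|_{\mathcal H}$ of $V$ in the norm $\|\cdot\|_K$. The triangle inequality gives Eq. (17). □

The next lemma applies the usual duality between linear estimators and moduli of continuity (Donoho, 1994).

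**Lemma 5.** *A $(b,c)$-estimator of $m_P$ exists if and only if*

$$|Pg|\le C\|g\|_Q^{1-\theta}\|g\|_{\mathcal H}^\theta\qquad\text{for all }g\in\mathcal H. \tag{18}$$

*In that case Eq. (3) is one.*

*Proof.* Suppose that Eq. (1) holds. Cauchy–Schwarz gives $\mathbb E|\sum_iw_ig(X_i)|\le Cn^a\|g\|_Q$. So there is $n_0$, independent of $g$, such that

$$|Pg|\le C\big(n^a\|g\|_Q+n^{-b}\|g\|_{\mathcal H}\big),\qquad n\ge n_0. \tag{19}$$

Since $\|g\|_Q\le\|g\|_{\mathcal H}$, the choice $n=n_0\lceil(\|g\|_{\mathcal H}/\|g\|_Q)^{1/(a+b)}\rceil$ gives Eq. (18).

Conversely, Eq. (18) implies Eq. (19), because $a(1-\theta)=b\theta$. When Eq. (17) holds, it follows that

$$|Pg|^2\le C\Big(n^{-2c}\sum_ig(X_i)^2+n^{-2b}\|g\|_{\mathcal H}^2\Big).$$

By the Riesz theorem in $\mathbb R^n\oplus\mathcal H$, we can write $Pg=\sum_iw_ig(X_i)+\langle u,g\rangle_{\mathcal H}$ with $n^{2c}\|w\|^2+n^{2b}\|u\|_{\mathcal H}^2\le C$. Here necessarily $u=m_P-\hat m_P$.

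The weights in Eq. (3) minimize $n^{2c}\|w\|^2+n^{2b}\|\hat m_P-m_P\|_{\mathcal H}^2$. The minimum is at most $C$ when Eq. (17) holds. It is always at most $n^{2b}$, as $w=0$ shows. By Lemma 4 its expectation is bounded, which gives Eq. (1). □

*Proof of Theorem 1.* (i) For $g\in\mathcal H$,

$$|\langle g,e_i\rangle|\le\min\{\|g\|_Q,\ \mu_i^{1/2}\|g\|_{\mathcal H}\}\le\mu_i^{\theta/2}\|g\|_Q^{1-\theta}\|g\|_{\mathcal H}^\theta .$$

The expansion of $g$ converges in $\mathcal H$, and hence pointwise. So Theorem 2(i) gives $|g|\le Ce^{\tau\Phi_\theta}\|g\|_Q^{1-\theta}\|g\|_{\mathcal H}^\theta$ on $\mathbb R^d$. Integrate against $P$ and apply Lemma 5.

(ii) Eq. (18) gives

$$|Pe_i|\le C\mu_i^{-\theta/2}. \tag{20}$$

So by Eq. (12), every homogeneous $q$ of degree $m$ satisfies

$$|P(\phi q)|\le CS_\theta(q)\le Ce^{\varepsilon m}m!^{\theta/2}\|q\|_{N_\theta}. \tag{21}$$

By Eq. (2) and compactness of the unit sphere, there are finitely many homogeneous polynomials $q^{(l)}$ with $[q^{(l)}]_\theta\le1$ and

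$$\max_l|q^{(l)}|^{1/\deg q^{(l)}}\ge e^{-\varepsilon}N_\theta .$$

After taking powers, we may assume that they have a common degree $r$. Let $\bar q^{(l)}$ be the polynomial with conjugate coefficients. Since $K$ is real, $[\bar q^{(l)}]_\theta\le1$ as well.

Apply Eq. (21) to $(q^{(l)}\bar q^{(l)})^j$, which equals $|q^{(l)}|^{2j}$ on $\mathbb R^d$, and sum over $l$. For $m=2rj$, we get $P(\phi N_\theta^m)\le Ce^{2\varepsilon m}m!^{\theta/2}$. For general $m$, use $N_\theta^m\le1+N_\theta^{m'}$, where $m'$ is the next multiple of $2r$. This gives

$$P(\phi N_\theta^m)\le Ce^{3\varepsilon m}m!^{\theta/2},\qquad m\ge0 .$$

Multiply by $e^{-4\varepsilon m}m!^{-\theta/2}$ and sum. By Eq. (9), $\phi\exp(e^{-4\varepsilon\rho}\Phi_\theta)$ is $P$-integrable. The claim follows, since $\varepsilon$ is arbitrary and $\|x\|^2=o(\Phi_\theta(x))$. □

### 5.4 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* (i) Put $\kappa_j=\operatorname{cap}(K_j)$. The product formula $\Psi_K(z)=\max_j\Psi_{K_j}(z_j)$ (Klimek, 1991, Chapter 5) gives $N_0(z)=\max_j|z_j|/\kappa_j$. By homogeneity and continuity, it suffices to prove $N_s(z)=1$ when the numbers $\lambda_j=|z_j/\ell_j|^{2/s}$ are positive rationals with sum 1.

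Define $v_j(\zeta)=(z_j/|z_j|)\,\kappa_j^{1-\zeta}\lambda_j^{\zeta/2}$. Then $v(s)=z$, $N_0(v)=1$ on $\operatorname{Re}\zeta=0$, and $N_1(v)=1$ on $\operatorname{Re}\zeta=1$. The three lines theorem gives $|q(z)|\le[q]_s$ for all homogeneous $q$. So $N_s(z)\le1$.

For the reverse inequality, write $\lambda=\alpha/m$ with a multi-index $\alpha$, and take $q(y)=y^\alpha$. Then $\|q\|_{N_0}=\kappa^\alpha$ and $\|q\|_{N_1}=\lambda^{\alpha/2}$. Hence $[q]_s=|q(z)|$, and $N_s(z)\ge1$.

(ii) Translation does not change $N_0$, so let the ball be centred at $0$. Let $x$ be a real unit vector. Restricting polynomials to the diameter through $x$ gives $N_0(x)\le2/R$. Hence $N_s(x)\le N_0(x)^{1-s}N_1(x)^s\le1/\ell$.

Next, let $q(z)=\sum_jx_jz_j$. The Chebyshev polynomials $T_m(q/R)$ show that $N_0\ge2|q|/R$. So $[q]_s\le\ell$, and $N_s(x)\ge1/\ell$. □

*Proof of Proposition 2.* Let $L_m$ be the monic Legendre polynomials of $K$. Their norms in $L_2(K,dx)$ are comparable to $(R/2)^m$. They satisfy $xL_m=L_{m+1}+\beta_mL_{m-1}$ with $0\le\beta_m\le R^2$. By the Laplace–Heine formula (Szegő, 1975, Theorem 8.21.1), $|L_m(x)|\asymp\psi(x)^m$ uniformly in $m$ and $|x|\ge2R$.

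By induction from the recurrence, the coefficient of $x^{m-2r}$ in $L_m$ and that of $L_{m-2r}$ in $x^m$ are at most $\binom mrR^{2r}$ in modulus. All other coefficients vanish. Moreover,

$$\binom mr\sqrt{\frac{(m-2r)!}{m!}}\le\frac1{r!}\binom{2r}{r}^{1/2}\le\frac{2^r}{r!}.$$

So both change-of-basis matrices between $(x^m/\sqrt{m!})$ and $(L_m/\sqrt{m!})$ are bounded on $\ell^2$. The finite sums $g=\phi\sum_m\alpha_mL_m$ are dense in $\mathcal H$, and they therefore satisfy

$$\|g\|_{\mathcal H}^2\asymp\sum_m\alpha_m^2\,m!,\qquad\|g\|_Q^2\asymp\sum_m\alpha_m^2(R/2)^{2m}.$$

We claim that Eq. (18) is equivalent to

$$|P(\phi L_m)|\le C\ell^mm!^{\theta/2}\qquad\text{for all }m. \tag{22}$$

One direction follows by taking $g=\phi L_m$. For the other, put $\omega_m=m!^{1/2}(2/R)^m$. Then Eq. (22) gives

$$|Pg|\le C\sum_m\min\{\|g\|_Q\,\omega_m^\theta,\ \|g\|_{\mathcal H}\,\omega_m^{\theta-1}\}.$$

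Each dyadic interval contains a bounded number of the $\omega_m$. Splitting the sum at $\omega_m=\|g\|_{\mathcal H}/\|g\|_Q$ therefore gives Eq. (18).

The region $|x|\le2R$ contributes only $O(C^m)$ to the integrals in Eqs. (4) and (22), which is negligible. Hence Eq. (4) implies Eq. (22). Conversely, $L_m$ is positive outside $K$ for even $m$, so Eq. (22) gives the bound in Eq. (4) for even $m$. The bound for odd $m$ follows by Cauchy–Schwarz. Lemma 5 completes the proof. □

### 5.5 Proof of Corollary 1

*Proof.* For $c=b$ we have $\theta=1-2b$ and $\rho=2/(1-2b)$. If a $(b,b)$-estimator exists, then $T=\sum_iw_iY_i$ with the weights of Eq. (3) has risk $O(n^{-b})$.

Conversely, let $\|g\|_{\mathcal H}\le1$ and $n\|g\|_Q^2\le1$. The Kullback–Leibler divergence between the data distributions under $g$ and $-g$ is $2n\|g\|_Q^2\le2$. Le Cam's two-point bound therefore gives $|Pg|\le C\mathcal R_n$. If $\mathcal R_n=O(n^{-b})$, then taking $\|g\|_{\mathcal H}=1$ and $n=\lfloor\|g\|_Q^{-2}\rfloor$ yields Eq. (18). This proves the first assertion.

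By Theorem 1, the rate $n^{-b}$ holds if $\rho<r_P$ and fails if $\rho>r_P$. The two-point bound with $g=n^{-1/2}\phi$ also gives $\mathcal R_n\ge n^{-1/2}/C$. These facts give the stated exponent. □

### 5.6 Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* (i) For $n\ge n_0$, Eqs. (1) and (20) give

$$\mathbb E|\mathcal E_ne_i|\le C\min\{n^{-b}\mu_i^{-1/2},\ n^a+\mu_i^{-\theta/2}\}\le2Cn^{-\beta}\mu_i^{-s/2}.$$

For the last step, use the first term when $\mu_i^{1/2}\ge t_n$, and the second otherwise.

Put $F=f/\phi$. Since $s\ge\theta$, Eq. (16) and Theorem 1(ii) show that $\sum_m|F_m|$ is $P$-integrable. Hence $\mathcal E_nf=\sum_m\mathcal E_n(\phi F_m)$. Expanding each $\phi F_m$ in $\mathcal H$, we obtain

$$n^\beta\,\mathbb E|\mathcal E_nf|\le\sum_{m,i}|\langle\phi F_m,e_i\rangle|\;n^\beta\,\mathbb E|\mathcal E_ne_i|\le C\sum_mS_s(F_m)\le CM .$$

Each term of the double sum tends to zero, because $\beta<b$. Dominated convergence gives the rate $o(n^{-\beta})$.

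(ii) For a sample $\mathbf X$ of size $n$, let $g_{\mathbf X}\in\mathcal H$ attain

$$\Delta(\mathbf X)^2=\min_{g\in\mathcal H}\big(\|f-g\|_{\mathbf X}^2+t_n^2\|g\|_{\mathcal H}^2\big).$$

The residuals $r_i=(f-g_{\mathbf X})(X_i)$ satisfy $n^{-1}\sum_ir_ik_\gamma(\cdot,X_i)=t_n^2g_{\mathbf X}$. Put $v_i=n^{a-1}r_i/\Delta(\mathbf X)$, or $v=0$ if $\Delta(\mathbf X)=0$. Then

$$\|v\|\le n^{-c},\qquad\Big\|\sum_iv_ik_\gamma(\cdot,X_i)\Big\|_{\mathcal H}\le n^{-b},\qquad\sum_iv_if(X_i)=n^a\Delta(\mathbf X).$$

If $w$ is a $(b,c)$-estimator, so is $w+v$. Applying the hypothesis to both gives $\Delta(\mathbf X)=O_p(n^{-a-\beta})=O_p(t_n^s)$.

We next make the approximants deterministic. Call a sample of size $n$ *good* if it satisfies Eq. (17) and $\Delta(\mathbf X)\le Mt_n^s$. For large $M$ and $n$, this has probability at least $0.95$.

Let $\mathbf X$ and $\mathbf X'$ be independent samples of size $n$, and let $\mathbf Z$ be their concatenation. All three are good with probability at least $0.85$. Note that $t_{2n}\asymp t_n$, and that $\|\cdot\|_{\mathbf X}$ and $\|\cdot\|_{\mathbf X'}$ are at most $\sqrt2\|\cdot\|_{\mathbf Z}$. So on this event,

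$$\|g_{\mathbf X}-g_{\mathbf Z}\|_{\mathbf X}+t_n\|g_{\mathbf X}-g_{\mathbf Z}\|_{\mathcal H}\le Ct_n^s .$$

Applying Eq. (17) to $\mathbf X$ and then to $\mathbf X'$ gives $\|g_{\mathbf X}-g_{\mathbf Z}\|_{\mathbf X'}\le Ct_n^s$. Hence $\|f-g_{\mathbf X}\|_{\mathbf X'}\le Ct_n^s$. By Fubini's theorem, we can fix a value of $\mathbf X$ and obtain a nonrandom $g^{(n)}\in\mathcal H$ with

$$\|g^{(n)}\|_{\mathcal H}\le Mt_n^{s-1},\qquad\Pr\big(\|f-g^{(n)}\|_{\mathbf X'}\le Ct_n^s\big)\ge0.85. \tag{23}$$

With positive probability, $\mathbf X'$ is good and the event in Eq. (23) holds both for $(g^{(n)},\mathbf X')$ and for $(g^{(2n)},\mathbf Z)$. Eq. (17) then gives the deterministic bound $\|g^{(n)}-g^{(2n)}\|_Q\le Ct_n^s$.

Moreover, $g^{(n)}\to f$ in $Q$-measure. Otherwise there is $\eta>0$ with $Q(|f-g^{(n)}|>\eta)\ge\eta$ along a subsequence. Along it, $\|f-g^{(n)}\|_{\mathbf X'}^2\ge\eta^3/2$ with probability tending to one, contrary to Eq. (23).

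Summing over dyadic $n$ now shows that $f\in L_2(Q)$, and that $\|f-g^{(n)}\|_Q\le Ct_n^s$ for large $n=2^j$. Therefore

$$|\langle f,e_i\rangle|\le C\big(t_n^s+\mu_i^{1/2}t_n^{s-1}\big).$$

Choosing $n$ with $t_n\asymp\mu_i^{1/2}$ gives $|\langle f,e_i\rangle|\le C\mu_i^{s/2}$. By Theorem 2(i), the series $\sum_i\langle f,e_i\rangle e_i$ converges at every point of $\mathbb C^d$, with partial sums bounded by $C_\tau e^{\tau\Phi_s}$ for each $\tau>1$. By Vitali's theorem its sum is entire, and it equals $f$ almost everywhere for $Q$. □

*Proof of Corollary 2.* A polynomial satisfies the condition of Theorem 3(i) for every $\beta<b$. This proves (i).

For (ii), choose $s\in(\theta,1-2\kappa)$, which corresponds to some $\beta>0$. The entire extension of $J_h(\cdot-x_0)$ is bounded by $h^{-d}\exp(\|z\|^2/h^2)$. By Young's inequality, this is at most $Me^{\Phi_s(z)/2}$ with $M=h^{-d}\exp(Ch^{-2/(1-s)})$. For $h=h_n$ we have $M=n^{o(1)}$, since $2\kappa<1-s$. Theorem 3(i) therefore gives $\mathbb E|\mathcal E_nJ_{h_n}(\cdot-x_0)|\le n^{-\beta+o(1)}$. The remaining bias $PJ_{h_n}(\cdot-x_0)-f_P(x_0)$ is $O(h_n)$, because $f_P$ is Lipschitz. □

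## 6 Conclusions

We studied which distributions can be represented in a Gaussian RKHS by weighting samples from a compactly supported distribution. When $c<1/2$, the two exponents of the estimator, the bandwidth and the support of the samples determine one function $\Phi_\theta$. It is the threshold both for the tails of representable distributions and for the growth of recoverable functions. We settled the boundary case $\tau=1$ only for the existence problem on an interval. The other boundary cases, and sampling distributions with unbounded support, are not covered here.
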